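\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\begin{document}

\title{\textbf{On the complexity of counting minimal codewords}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  Dela Cruz and Kurz expressed the number of minimal codewords of a binary linear code of dimension $k$ and length $n=k+t$ by a formula with
  $2^{(1+o(1))t^2}$ terms. We study how far this can be improved, over any fixed field $\F_q$. We give a formula with $q^{t^2/4+\mathcal{O}(t)}$ terms, each
  a polynomial in two linear forms in the column multiplicities of a parity-check matrix. Among formulas of this kind it is shortest up to a factor
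  $\mathcal{O}(t)$. Assuming the exponential time hypothesis, we show that no deterministic algorithm counts the minimal codewords in time $2^{o(t^2)}n^{\mathcal{O}(1)}$,
  or in time $t^{o(t)}$ for codes of length at most $t^{1+\varepsilon}$, where $\varepsilon>0$ is fixed. Both conditional bounds also hold for counting information sets,
  that is, bases of $\F_q$-represented matroids of rank $t$.
\end{abstract}

\section{Introduction}
A nonzero codeword of a linear code is called minimal if no nonzero codeword has a support strictly contained in its own. The supports of the minimal codewords are the
circuits of the matroid formed by the columns of a parity-check matrix. Minimal codewords serve as test vectors in decoding \cite{Agrell,AB,Hwang} and describe
the access structures of linear secret sharing schemes \cite{Massey}.

The largest possible number of minimal codewords for a given length and dimension was studied in \cite{Maxmin2,Maxmin,CK}. The main tool of dela Cruz and Kurz \cite{CK} is a
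formula for the number of minimal codewords of an arbitrary binary code of dimension $k$ and length $n=k+t$. Its size depends only on the redundancy $t$, but it has
$2^{(1+o(1))t^2}$ terms, and in \cite{CK} it is written out only for $t\le 3$. For the cycle code of a connected graph one can do much better, since dynamic
programming over the subsets of the $t+1$ vertices counts the cycles in time $2^tn^{\mathcal{O}(1)}$. This leads to the question considered here: how short can a general
formula be, and how fast can a general algorithm be?

The closest results we know of concern other matroid invariants. Brand and Roth \cite{BR} count the bases of a matroid of rank $t$ represented over a fixed field $\F_q$ in
time $2^{\mathcal{O}(t^2)}n^{\mathcal{O}(1)}$, by a sum similar to that in \cite{CK}. Their hardness results need fields of unbounded size. Over a fixed field, Bj\"orklund and Kaski \cite{BK}
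rule out time $t^{o(t)}$ for computing the whole Tutte polynomial, assuming the counting version of the exponential time hypothesis (ETH). We are not aware of an earlier
superexponential lower bound, in terms of $t$, for counting circuits or bases over a fixed field.

We work over an arbitrary fixed field $\F_q$. First, we give a formula with $q^{t^2/4+\mathcal{O}(t)}$ terms (Theorem~\ref{thm_formula}). Second, we prove unconditionally
that the constant $1/4$ cannot be lowered as long as each term is a polynomial in $q^{o(t)}$ linear forms in the column multiplicities (Theorem~\ref{thm_terms}). This
class contains both our formula and that of \cite{CK}. Our main result, Theorem~\ref{thm_time}, concerns arbitrary deterministic algorithms and assumes ETH. Let $\nu=\nu(t)$ lie between a large
constant and $t$, subject to mild regularity conditions. For codes of length at most $tq^{\nu}$, exhaustive search counts the minimal codewords in time $2^{\mathcal{O}(t\nu)}$. We show that this
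is optimal up to the constant in the exponent. In particular, the quadratic exponent in \cite{CK} cannot be avoided, and the same holds for the one in \cite{BR}. The proof stores the
consistency conditions of a Boolean formula in the entries of a matrix, while the redundancy grows only with the number of its rows and columns.

\section{Preliminaries}

The prime power $q$ is fixed throughout, and implied constants may depend on it. An $[n,k]_q$ code $C$ of redundancy $t=n-k$ is the kernel of a $t\times n$
parity-check matrix $H$ with columns $h_1,\dots,h_n\in V:=\F_q^t$. Its minimum distance is at least $3$ iff no column is zero and no two columns are proportional. By $M(C)$ we
denote the number of minimal codewords of $C$, counted up to scalar multiples. Unit vectors are written $e_i$.

A finite family of vectors is a \emph{circuit} if it is linearly dependent and all its proper subfamilies are independent. Equivalently, its space of linear relations is
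one-dimensional and spanned by a vector without zero entries. A codeword of weight $j\ge 1$ is minimal iff the columns in its support form a circuit, which holds iff they span a space of
dimension $j-1$; see \cite{AB}. Hence $M(C)$ is the number of sets of positions whose columns form a circuit. This remains true if $H$ has dependent rows.

A \emph{point} is a one-dimensional subspace of $V$. Let $x_P$ be the number of columns of $H$ that span the point $P$, let $x_0$ be the number of zero columns, and let $\mathbf{x}$ be
the vector of all these multiplicities. Sorting the circuits by size gives $M(C)=F_t(\mathbf{x})$, where
\begin{equation}
  F_t(\mathbf{x})=x_0+\sum_{P}\binom{x_P}{2}+\sum_{S}\,\prod_{P\in S}x_P \label{eq_long}
\end{equation}
and $S$ runs through the circuits that consist of at least three points. This is the parity-check version of \cite[Theorem 3.10]{CK}. There $q=2$, and the variables count
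the rows of $A$ in a generator matrix $[I_k\,|\,A]$, so that they differ from ours by $1$ at the unit vectors. For $t\ge 2$ the monomials of degree $t+1$ correspond to the projective bases of $V$, of
which there are $\#\mathrm{PGL}_t(q)/(t+1)!=q^{(1+o(1))t^2}$.

We write $\gauss{a}{b}$ for the number of $b$-dimensional subspaces of $\F_q^a$. It lies between $q^{b(a-b)}$ and $4q^{b(a-b)}$. The M\"obius function of the subspace lattice on an
interval of length $i$ is $\mu_i=(-1)^iq^{\binom{i}{2}}$; see \cite[Section 3.10]{Stanley}.

ETH asserts that for some $\delta_0>0$ no deterministic algorithm decides the satisfiability of $3$-CNF formulas with $v$ variables in time $\mathcal{O}(2^{\delta_0 v})$. By the
sparsification lemma \cite{IPZ}, the same then holds, with another constant, in terms of the number of clauses. We use only the following consequence:
\begin{itemize}
  \item[(E)] There is a $\delta>0$ such that no deterministic algorithm counts the satisfying assignments of $3$-CNF formulas with $N$ clauses in time $\mathcal{O}(2^{\delta N})$.
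\end{itemize}
By \cite{DHMTW}, statement (E) also follows from the weaker counting version of ETH that is assumed in \cite{BK}.

\section{Relations between minimal codewords and subspaces of the syndrome space}

For a subspace $W\le V$ let $n_W=x_0+\sum_{P\le W}x_P$ be the number of columns that lie in $W$. Let $A_j(W)$ be the number of codewords of weight $j$ whose support contains
only positions $i$ with $h_i\in W$. We combine two classical tools, M\"obius inversion and the MacWilliams identities \cite{MS}.

\begin{lemma}
  \label{lemma_moebius}
  For every $[k+t,k]_q$ code $C$ we have
  $$
    (q-1)M(C)=\sum_{d=0}^t\,\sum_{i=0}^{t-d}\mu_i\gauss{t-d}{i}\sum_{\dim W=d}A_{d+i+1}(W).
  $$
\end{lemma}
\begin{proof}
  Let $B_j(U)$ be the number of codewords of weight $j$ for which the columns in the support span exactly $U$. Then $(q-1)M(C)=\sum_{U\le V}B_{\dim U+1}(U)$. From
  $A_j(W)=\sum_{U\le W}B_j(U)$ we get $B_j(U)=\sum_{W\le U}\mu_{\dim U-\dim W}A_j(W)$. Finally, a subspace of dimension $d$ lies in $\gauss{t-d}{i}$ subspaces of dimension $d+i$.
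\end{proof}

Let $K_j(\alpha,\beta)=\sum_{l=0}^j(-1)^l(q-1)^{j-l}\binom{\alpha}{j-l}\binom{\beta}{l}$. This polynomial in $\alpha$ and $\beta$ is the coefficient of $z^j$ in
$(1+(q-1)z)^\alpha(1-z)^\beta$. We write $W'\lessdot W$ if $W'$ is a hyperplane of $W$.

\begin{theorem}
  \label{thm_formula}
  For every $[k+t,k]_q$ code $C$ we have
  \begin{multline*}
    M(C)=\sum_{d=0}^t\,\sum_{i=0}^{t-d}\frac{\mu_i}{q^d}\gauss{t-d}{i}\sum_{\dim W=d}\Bigg(\frac{K_{d+i+1}(n_W,0)}{q-1}\\
    +\sum_{W'\lessdot W}K_{d+i+1}(n_{W'},n_W-n_{W'})\Bigg).
  \end{multline*}
\end{theorem}
\begin{proof}
  Let $\dim W=d$ and let $\psi$ be a nontrivial additive character of $\F_q$. For $u\in W$, the average of $\psi(\varphi(u))$ over all linear functionals $\varphi$ on $W$ is $1$ if $u=0$
  and $0$ otherwise. Therefore
  $$
    \sum_jA_j(W)z^j=q^{-d}\sum_{\varphi}\,\prod_{i\,:\,h_i\in W}\Bigg(1+z\sum_{c\in\F_q\setminus\{0\}}\psi(c\,\varphi(h_i))\Bigg).
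  $$
  A factor equals $1+(q-1)z$ if $\varphi(h_i)=0$ and $1-z$ otherwise. Each hyperplane of $W$ is the kernel of $q-1$ functionals, so that
  $$
    q^dA_j(W)=K_j(n_W,0)+(q-1)\sum_{W'\lessdot W}K_j(n_{W'},n_W-n_{W'}).
  $$
  Now insert this into Lemma~\ref{lemma_moebius}.
\end{proof}

In order to compare formulas we fix what counts as a term.

\begin{definition}
  A formula of width $w$ with $s$ terms for redundancy $t$ is an identity
  $$
    M(C)=\sum_{i=1}^s g_i\big(\ell_{i,1}(\mathbf{x}),\dots,\ell_{i,w}(\mathbf{x})\big)
  $$
  that holds for all parity-check matrices of the form $[B\,|\,I_t]$, of any length. Here the $g_i$ are polynomials of arbitrary degree and the $\ell_{i,j}$ are linear forms, all with
  complex coefficients. The smallest possible $s$ is denoted by $\tau_q(t,w)$.
\end{definition}

Equation~(\ref{eq_long}) and the formula in \cite{CK} have width $t+1$. Our bounds are stated in terms of
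$$
  R_t:=\gauss{t}{1}\gauss{t-1}{\lfloor (t-1)/2\rfloor}=\Theta\!\left(q^{(t+1)^2/4}\right).
$$

\begin{corollary}
  \label{cor_upper}
  For $t\ge 1$ we have $\tau_q(t,2)\le\gauss{t}{1}\sum_{i=0}^{t-1}\gauss{t-1}{i}\le 4R_t$. Moreover, $M(C)$ can be computed in time $q^{t^2/4+\mathcal{O}(t)}n^{\mathcal{O}(1)}$.
\end{corollary}
\begin{proof}
  Every subspace occurs in some pair $W'\lessdot W$. Hence the summands in Theorem~\ref{thm_formula} can be collected into one polynomial in $n_{W'}$ and $n_W$ for each such pair. The number of pairs is
  $\sum_{d=1}^t\gauss{t}{d}\gauss{d}{1}=\gauss{t}{1}\sum_{i=0}^{t-1}\gauss{t-1}{i}$. For $1\le i\le (t-1)/2$ we have $\gauss{t-1}{i-1}\big/\gauss{t-1}{i}=(q^i-1)/(q^{t-i}-1)\le 1/2$. By symmetry, the last sum is
  at most four times its largest summand. For the algorithm, list the subspaces by their reduced echelon forms and evaluate each summand in polynomial time.
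\end{proof}

\section{Lower bounds for the number of terms}

We use the method of partial derivatives of Nisan and Wigderson \cite{NW}. For the polynomial that enumerates the ordinary bases of a projective geometry, the spaces of derivatives
were determined by Maeno and Numata \cite{MN}. We need a counterpart for circuits. The first lemma is known, and its proof follows an argument of Dowling and Wilson \cite{DW}. We write $[\,\cdot\,]$ for the
truth value, $0$ or $1$, of a statement.

\begin{lemma}
  \label{lemma_complement}
  Let $U$ and $W$ run through the subspaces of $\F_q^{a+b}$ of dimensions $a$ and $b$, respectively. The square matrix with entries $[U\cap W=0]$ is invertible over $\mathbb{C}$.
\end{lemma}
\begin{proof}
  Suppose that
  \begin{equation}
    \sum_Uc_U\,[U\cap W=0]=0 \label{eq_relation}
  \end{equation}
  for all $W$ of dimension $b$. For $\dim W>b$, Equation~(\ref{eq_relation}) holds trivially. If $\dim W_0<b$, then the number of complements of $U$ that contain $W_0$ is
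  $q^{a(b-\dim W_0)}[U\cap W_0=0]$. Summing (\ref{eq_relation}) over the $b$-dimensional $W\ge W_0$ thus gives (\ref{eq_relation}) for $W_0$. So (\ref{eq_relation}) holds for all subspaces $W$.

  Put $\sigma(Z)=\sum_{U\ge Z}c_U$. As $[U\cap W=0]=\sum_{Z\le U\cap W}\mu_{\dim Z}$, we have $\sum_{Z\le W}\mu_{\dim Z}\,\sigma(Z)=0$ for all $W$. No $\mu_i$ vanishes, so induction on the dimension
  shows that $\sigma$ is identically zero. In particular, $c_U=\sigma(U)=0$.
\end{proof}

Let $S$ be an independent set of points. We call a point $Q$ \emph{general} for $S$ if it is spanned by a linear combination of representatives of $S$ in which all coefficients are nonzero.
Let $G_d$ be the following $0/1$-matrix. Its rows are indexed by the independent sets $S$ of $d$ points, and its columns by the pairs $(Q,U)$ of a $d$-dimensional subspace $U\le V$ and a point $Q\le U$. An entry
is $1$ iff $U=\langle S\rangle$ and $Q$ is general for $S$.

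\begin{lemma}
  \label{lemma_general}
  For $2\le d\le t$ the columns of $G_d$ are linearly independent over $\mathbb{C}$.
\end{lemma}
\begin{proof}
  The matrix $G_d^\top G_d$ is block diagonal with one block for each $U$. Since $\mathrm{GL}(U)$ is doubly transitive on the points of $U$, a block has a constant diagonal entry $\alpha$ and a constant
  off-diagonal entry $\beta\ge 0$. Here $\alpha$ counts the bases $S$ of $U$ for which a given point $Q$ is general, and $\beta$ counts those for which a second given point $Q'$ is general as well. By double transitivity there is
  a basis that contains $Q'$ and for which $Q$ is general. As $d\ge 2$, the point $Q'$ is not general for this basis. Hence $\alpha>\beta$, and the block is positive definite.
\end{proof}

\begin{theorem}
  \label{thm_terms}
  For $t\ge 3$, $w\ge 1$, and $d=\lfloor (t+1)/2\rfloor$ we have
  $$
    \tau_q(t,w)\ge R_t\Big/\binom{w+d-1}{d}.
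  $$
\end{theorem}
\begin{proof}
  Consider a formula of width $w$ with $s$ terms. Its right-hand side agrees with $F_t$ at all vectors of positive integers, so it equals $F_t$ as a polynomial. By the chain rule, each partial
  derivative of order $d$ of a term $g(\ell_1,\dots,\ell_w)$ is a linear combination of the $\binom{w+d-1}{d}$ partial derivatives of order $d$ of $g$, evaluated at $(\ell_1,\dots,\ell_w)$. Thus the partial
  derivatives of order $d$ of $F_t$ span a space of dimension at most $s\binom{w+d-1}{d}$. We show that this dimension is at least $R_t$.

  Put $d'=t+1-d$, so that $2\le d\le d'\le t$. For independent sets $S$ and $S'$ of $d$ and $d'$ points let $Z_{S,S'}$ be the coefficient of $\prod_{P\in S'}x_P$ in the derivative of $F_t$ with respect to
  the variables $x_P$, $P\in S$. By (\ref{eq_long}), it equals $1$ if the $t+1$ points of $S$ and $S'$, taken together with multiplicity, form a circuit, and $0$ otherwise. The linear relations among
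  representatives of these points correspond bijectively to the vectors of $\langle S\rangle\cap\langle S'\rangle$. Hence $Z_{S,S'}=1$ iff this intersection is a point that is general for both $S$ and $S'$. In other words,
  $$
    Z=G_d\,D\,G_{d'}^\top,\qquad\text{where}\quad D_{(Q,U),(Q',U')}=[\,Q=Q'=U\cap U'\,].
  $$
  The matrix $D$ is square of order $\gauss{t}{1}\gauss{t-1}{d-1}=R_t$ and has one diagonal block for each point $Q$. This block is invertible by Lemma~\ref{lemma_complement}, applied in $V/Q$ with $a=d-1$ and $b=d'-1$.
  By Lemma~\ref{lemma_general}, $G_d$ is injective and $G_{d'}^\top$ is surjective. Therefore $Z$ has rank $R_t$.
\end{proof}

Together with Corollary~\ref{cor_upper} and $\binom{w+d-1}{d}\le w^d$ this yields:

\begin{corollary}
  \label{cor_terms}
  For $t\ge 3$ we have $2R_t/(t+3)\le\tau_q(t,2)\le 4R_t$. If $2\le w\le q^{o(t)}$, then $\tau_q(t,w)=q^{t^2/4+o(t^2)}$.
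\end{corollary}

Some restriction on the width is necessary, since $F_t$ itself is a single term of width at most $q^t$.

\section{Lower bounds for the running time}

An algorithm need not evaluate a formula of the above kind. To cover all algorithms, we reduce the counting of satisfying assignments to the computation of $M(C)$. We begin with a
colored version of the problem.

\begin{definition}
  A system of rank $r\ge 1$ is a list of subsets $X_1,\dots,X_{r+1}$ of an $r$-dimensional vector space $E$ over $\F_q$. Its value is the number of tuples in
  $X_1\times\dots\times X_{r+1}$ that form a circuit.
\end{definition}

The next lemma is the usual series extension of matroid theory. It lets us replace a large set by two small ones.

\begin{lemma}
  \label{lemma_series}
  Let $X_1,\dots,X_{r+1}\subseteq E$ be a system, and let $Y,Z\subseteq E$ be such that $(y,z)\mapsto y+z$ is a bijection from $Y\times Z$ onto $X_i$. Replace $X_i$ by the two sets $Y\times\{1\}$ and $Z\times\{-1\}$,
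  and every other $X_j$ by $X_j\times\{0\}$. The resulting system of rank $r+1$ in $E\times\F_q$ has the same value.
\end{lemma}
\begin{proof}
  The tuples of the two systems correspond bijectively. In a linear relation of a new tuple, the last coordinate forces $(y,1)$ and $(z,-1)$ to have the same coefficient. So the relations of the new tuple
  arise from those of the old tuple by repeating the coefficient of $y+z$. Hence one tuple is a circuit iff the other one is.
\end{proof}

\begin{lemma}
  \label{lemma_codes}
  Consider a system of rank $r$ whose sets have at most $\beta$ elements. Its value is a signed sum of $2^{2r+2}$ numbers $M(C)$. Each of the codes has minimum distance at least $3$ and is the kernel of an
  explicitly given matrix with $2r+1$ rows and at most $(r+1)(\beta+1)$ columns.
\end{lemma}
\begin{proof}
  A circuit of size at least $2$ does not contain the zero vector, so we delete it from all sets. Next we apply Lemma~\ref{lemma_series} once to each set, with $Y=X_i$ and $Z=\{0\}$. This gives the $2r+2$ sets
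  $X_i\times\{e_i\}$ and $\{(0,-e_i)\}$ in the space $E\times\F_q^{r+1}$ of dimension $2r+1$. Their elements are nonzero and pairwise non-proportional.

  For a subset $J$ of these $2r+2$ sets, let $C_J$ be the kernel of the matrix whose columns are the elements of the sets in $J$. By inclusion--exclusion, $\sum_J(-1)^{\#J}M(C_J)$ counts the circuits that meet
  all $2r+2$ sets. A circuit has at most $2r+2$ elements, so these circuits meet every set exactly once.
\end{proof}

We now show that systems can count matrices $L$ that are subject to conditions on their columns and on products $Lv$.

\begin{lemma}
  \label{lemma_matrices}
  Let $m,b,s\ge 1$ and $r=m+b+s$. Let $D_1,\dots,D_m\subseteq\F_q^b$ and $Y_1,\dots,Y_s\subseteq\F_q^m\times\F_q^b$. By a choice we mean a $b\times m$ matrix $L$ with $Le_j\in D_j$ for all $j$, together
  with pairs $(v_p,z_p)\in Y_p$ for $1\le p\le s$. Let $T$ be the number of choices with $Lv_p=z_p$ for all $p$.

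  Then $T$ can be computed from the values of $b+1$ systems of rank at most $3r$ whose sets have at most $\beta=\max\{q^b,\#Y_1,\dots,\#Y_s\}$ elements. Constructing the systems and computing $T$ from their
  values takes time polynomial in $r$ and $\beta$.
\end{lemma}
\begin{proof}
  For $0\le\rho\le b$ let $T_\rho$ be the number of choices for which the vectors $z_p-Lv_p$ span a space of dimension $\rho$. Then $T=T_0$. For $0\le f\le b$ consider the system in
  $E=\F_q^m\times\F_q^b\times\F_q^s$ that consists of
  \begin{enumerate}
    \item[(i)] the $m$ sets $\{e_j\}\times D_j\times\{0\}$,
    \item[(ii)] the $s$ sets $Y_p\times\{e_p\}$,
    \item[(iii)] $f$ copies of $\{0\}\times\{0\}\times\F_q^s$, and
    \item[(iv)] $b-f+1$ copies of $E$.
  \end{enumerate}
  Let $\Gamma_f$ be its value. A tuple of $r+1$ vectors in $E$ is a circuit iff the first $r$ form a basis and the last one has no zero coordinate in this basis.

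  Picking vectors from the sets (i) and (ii) is the same as making a choice. These $m+s$ vectors are always independent. They lie in, and hence span, the kernel of the surjective linear map
  $$
    \pi\colon E\to\F_q^b,\qquad (v,z,c)\mapsto z-Lv-\sum_{p=1}^s c_p\,(z_p-Lv_p).
  $$
  Suppose that the choice is counted by $T_\rho$. Then $\pi$ maps the set in (iii) onto a space of dimension $\rho$, with fibers of size $q^{s-\rho}$. So there are $\prod_{i=0}^{f-1}q^{s-\rho}(q^\rho-q^i)$ ways to pick the next $f$ vectors
  such that the tuple stays independent. Completing it to a basis and then to a circuit with vectors from (iv), we obtain
  $$
    \Gamma_f=(q-1)^r\,\prod_{i=f}^{b-1}\left(q^r-q^{m+s+i}\right)\cdot\sum_{\rho=0}^{b}T_\rho\prod_{i=0}^{f-1}q^{s-\rho}\left(q^\rho-q^i\right).
  $$
  The coefficient of $T_\rho$ is zero for $\rho<f$ and positive for $\rho=f$. These $b+1$ linear equations are therefore triangular and determine $T_0$.

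  It remains to shrink the $b+1$ sets in (iii) and (iv). Each of them is a direct sum of at most $\lceil r/b\rceil$ coordinate subspaces of dimension at most $b$. We split off these summands one at a time by
  Lemma~\ref{lemma_series}. This is possible because the remaining set is always a translate of the sum of the remaining summands. All sets that arise in the end have at most $q^b$ elements, and they can be written down without listing
  the large sets. The rank grows by at most $(b+1)(\lceil r/b\rceil-1)\le 2r$.
\end{proof}

The matrix $L$ has $bm$ entries, whereas the rank is only linear in $m+b+s$. We exploit this by assigning the consistency conditions of a Boolean formula to different entries of $L$. Grouping constraints and
separating their interactions by a coloring is a familiar device for superexponential lower bounds; see e.g.\ \cite{Cygan}.

\begin{proposition}
  \label{prop_reduction}
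  Let $1\le b\le s$ and let $\Phi$ be a $3$-CNF formula with at most $sb$ clauses. In time $2^{\mathcal{O}(s)}$ one can construct $2^{\mathcal{O}(s)}$ matrices over $\F_q$ with the following properties.
  Each has at most $175s$ rows and at most $88sq^{4b}$ columns, and its kernel $C$ has minimum distance at least $3$. From the numbers $M(C)$, the number of satisfying assignments of $\Phi$ can be computed in time $2^{\mathcal{O}(s)}$.
\end{proposition}
\begin{proof}
  We may assume that every variable occurs in a clause. Divide the clauses into $s$ \emph{blocks} of at most $b$ clauses each, where empty blocks are allowed. Let $\mathcal{A}_p$ be the set of those $0/1$-assignments to the at most $3b$ variables
  of block $p$ that satisfy its clauses. If a variable $\xi$ occurs exactly in the blocks $p_1<\dots<p_l$, we introduce the \emph{links} $(\xi,p_i,p_{i+1})$ for $1\le i<l$. Let $\Lambda$ be the set of all links. We
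  call $(y_1,\dots,y_s)\in\mathcal{A}_1\times\dots\times\mathcal{A}_s$ \emph{consistent} if $y_p(\xi)=y_{p'}(\xi)$ for every link $(\xi,p,p')$. The consistent tuples correspond bijectively to the satisfying assignments of $\Phi$.

  Distribute the blocks over $b$ \emph{groups} of at most $\lceil s/b\rceil$ blocks each, and let $g(p)\in\{1,\dots,b\}$ be the group of block $p$. We say that the link $(\xi,p,p')$ \emph{touches} the groups $g(p)$ and $g(p')$, which may coincide.
  A block occurs in at most $6b$ links, so a group is touched by at most $6b\lceil s/b\rceil\le 12s$ links. Hence every link shares a group with fewer than $24s$ other links. We greedily give each
  link $\epsilon$ a color $j(\epsilon)\in\{1,\dots,24s\}$ such that different links touching a common group have different colors.

  Put $m=24s+3b$. For $\lambda\in\F_q^\Lambda$ we define a $b\times m$ matrix $L(\lambda)$. Its entry in row $g$ and column $j$ is $\lambda_\epsilon$ if a link $\epsilon$ of color $j$ touches group $g$, and $0$ if there is no such link.
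  By the choice of colors there is at most one such link. The map $\lambda\mapsto L(\lambda)$ is injective, and different columns depend on disjoint sets of coordinates of $\lambda$. Its image is therefore the set of all
  matrices $L$ with $Le_j\in D_j$ for all $j$, where $D_j\le\F_q^b$ is spanned by one vector for each link of color $j$, namely the indicator vector of the groups it touches. For $j>24s$ we have $D_j=\{0\}$.

  For $y\in\mathcal{A}_p$ let $\bar{y}\in\F_q^m$ list the values of $y$ within the last $3b$ coordinates, with zeros elsewhere. We set
  $$
    v_p(y)=\bar{y}+\sum_{\epsilon=(\xi,p,p')}y(\xi)\,e_{j(\epsilon)}-\sum_{\epsilon=(\xi,p',p)}y(\xi)\,e_{j(\epsilon)}\in\F_q^m,
  $$
  where the sums run over the links that have $p$ as their first and as their second block, respectively. The summand $\bar{y}$ makes $v_p$ injective and satisfies $L(\lambda)\bar{y}=0$. Every link $\epsilon$ in the two sums touches
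  $g(p)$, so the entry of $L(\lambda)$ in row $g(p)$ and column $j(\epsilon)$ is $\lambda_\epsilon$. It follows that
  \begin{equation}
    \sum_{p=1}^s\big(L(\lambda)\,v_p(y_p)\big)_{g(p)}=\sum_{\epsilon=(\xi,p,p')\in\Lambda}\lambda_\epsilon\,\big(y_p(\xi)-y_{p'}(\xi)\big). \label{eq_check}
  \end{equation}
  If $(y_1,\dots,y_s)$ is consistent, then (\ref{eq_check}) vanishes for all $\lambda$. Otherwise it is a nonzero linear form in $\lambda$, which takes the values $0$ and $1$ equally often.

  For $\gamma\in\F_q^s$ let $T(\gamma)$ be the number of tuples $(\lambda,y_1,\dots,y_s)$ with $(L(\lambda)v_p(y_p))_{g(p)}=\gamma_p$ for all $p$. By the preceding observation, the number of satisfying assignments of $\Phi$ equals
  $$
    q^{-\#\Lambda}\Bigg(\sum_{\gamma_1+\dots+\gamma_s=0}T(\gamma)\;-\sum_{\gamma_1+\dots+\gamma_s=1}T(\gamma)\Bigg).
  $$
  Moreover, $T(\gamma)$ is the number $T$ of Lemma~\ref{lemma_matrices} for the sets $D_j$ above and
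  $$
    Y_p=\left\{(v_p(y),z)\,:\,y\in\mathcal{A}_p,\ z\in\F_q^b,\ z_{g(p)}=\gamma_p\right\}.
  $$
  Here $r=m+b+s\le 29s$ and $\#Y_p\le 2^{3b}q^{b-1}\le q^{4b-1}$. So Lemma~\ref{lemma_matrices} produces systems of rank at most $87s$ whose sets have at most $q^{4b-1}$ elements. Lemma~\ref{lemma_codes} turns them into matrices with
  at most $174s+1$ rows and at most $(87s+1)(q^{4b-1}+1)\le 88sq^{4b}$ columns. Altogether there are at most $q^s(b+1)2^{174s+2}$ matrices. Since $b\le s$, all steps take time $2^{\mathcal{O}(s)}$.
\end{proof}

\begin{theorem}
  \label{thm_time}
  Assume ETH. For every prime power $q$ there are constants $c>0$ and $\nu_0$ with the following property. Let $\nu\colon\mathbb{N}\to\mathbb{N}$ be such that $\nu(t)$ is computable in time polynomial in $t$, and
  $$
    \nu_0\le\nu(t)\le t\quad\text{and}\quad\nu(t+1)\le 2\nu(t)
  $$
  for all sufficiently large $t$. Then no deterministic algorithm computes $M(C)$ from a parity-check matrix in time $\mathcal{O}\!\left(2^{c\,t\,\nu(t)}\right)$ for all $q$-ary linear codes $C$ of redundancy $t$, length at most
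  $tq^{\nu(t)}$, and minimum distance at least $3$.
\end{theorem}
\begin{proof}
  Let $\delta$ be as in (E), and put $K=350^2$ and $c=\delta/(8K)$. The constant $\nu_0\ge 175$ is fixed below. Suppose that the conditions on $\nu$ hold for all $t\ge t_0$ and that an algorithm as described exists.

  Let $\Phi$ be a $3$-CNF formula with $N$ clauses. We may assume $KN>t_0\nu(t_0)$. In time polynomial in $N$ we find the least $t>t_0$ with $t\nu(t)\ge KN$. Writing $\nu=\nu(t)$, we have
  $$
    t\nu\le 4(t-1)\nu(t-1)<4KN.
  $$
  Put $s=\lfloor t/175\rfloor$ and $b=\lfloor\nu/175\rfloor$. Then $1\le b\le s$ and $sb\ge t\nu/K\ge N$, so that Proposition~\ref{prop_reduction} applies.

  Each of the resulting matrices has at most $t$ rows. We add zero rows until there are exactly $t$. Then we repeatedly append a column outside the span of the present columns until the rank is $t$. The new columns lie in no circuit, so $M(C)$
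  is unchanged and the minimum distance is still at least $3$. The redundancy is now $t$, and the length is at most $88sq^{4b}+t\le tq^{4b+1}\le tq^{\nu}$.

  Running the algorithm on all these codes, we count the satisfying assignments of $\Phi$ in time $\mathcal{O}(2^{c_1t+ct\nu})+N^{\mathcal{O}(1)}$, where $c_1$ depends only on $q$. We choose $\nu_0\ge c_1/c$. Then
  $c_1t+ct\nu\le 2ct\nu<\delta N$, which contradicts (E).
\end{proof}

The bound is tight up to the value of $c$ in the whole range of $\nu$. Indeed, a code of length at most $tq^\nu$ has at most $(\mathrm{e}q^\nu)^{t+1}=2^{\mathcal{O}(t\nu)}$ sets of at most $t+1$ positions, and each can be tested in polynomial time.
We record two special cases.

\begin{corollary}
  \label{cor_time}
  Assume ETH, and fix $q$ and $\varepsilon>0$. Even for codes of minimum distance at least $3$, no deterministic algorithm computes $M(C)$
  \begin{enumerate}
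    \item[(a)] in time $2^{o(t^2)}n^{\mathcal{O}(1)}$ for all $[n,n-t]_q$ codes, or
    \item[(b)] in time $t^{o(t)}$ for all $[n,n-t]_q$ codes with $n\le t^{1+\varepsilon}$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  For (a) take $\nu(t)=t$ and note that then $n^{\mathcal{O}(1)}\le 2^{\mathcal{O}(t)}$. For (b) we may assume that $\varepsilon$ is rational, and we take $\nu(t)=\lfloor\varepsilon\log_qt\rfloor$.
\end{proof}

The information sets of $C$ are the complements of the sets of positions whose columns form a basis of $V$. Let $I(C)$ be their number.

\begin{proposition}
  \label{prop_bases}
  Assume ETH. Theorem~\ref{thm_time} and Corollary~\ref{cor_time} remain true with $I(C)$ in place of $M(C)$.
\end{proposition}
\begin{proof}
  Let a system of rank $r$ now consist of $r$ sets, and let its value count the tuples that are bases. Lemma~\ref{lemma_series} still holds, because corresponding tuples have isomorphic spaces of relations. In
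  Lemma~\ref{lemma_codes} we obtain $2r$ sets in dimension $2r$, and we apply inclusion--exclusion to the number of bases of the whole space among the columns. This number is $I(C_J)$ if the matrix has rank $2r$. Otherwise it is $0$, and we discard the matrix.
  In Lemma~\ref{lemma_matrices} we omit the last copy of $E$ and the factor $(q-1)^r$. The proof of Proposition~\ref{prop_reduction} is unchanged. In the proof of Theorem~\ref{thm_time}, the appended columns lie in every basis, so they do not change $I(C)$.
\end{proof}

The number of bases is the value of the Tutte polynomial at $(1,1)$. Thus the bound of \cite[Theorem 2]{BK} for polynomially many columns already holds for this single value, and without a restriction on the number of
columns the exponent becomes quadratic. On the other hand, the hard instances of \cite{BK} have at most three nonzero entries in each column, which ours do not.

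\section{Numbers of terms for small parameters}

Table~\ref{table_terms} compares the formulas for $q=2$ and $3\le t\le 8$. The second column counts only the monomials of degree $t+1$ in Equation~(\ref{eq_long}), all of which also occur in the formula of \cite{CK}. The third column is the number
$(2^t-1)\sum_i\gauss{t-1}{i}$ of terms of width $2$ from Corollary~\ref{cor_upper}. The last column is the lower bound for width $2$ from Theorem~\ref{thm_terms}. The subspace formula has fewer terms from $t=5$ on.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|r|r|r|}
\hline
$t$ & projective bases & $\tau_2(t,2)\le$ & $\tau_2(t,2)\ge$ \\ \hline
3 & 7 & 35 & 7 \\ \hline
4 & 168 & 240 & 35 \\ \hline
5 & 13\,888 & 2\,077 & 272 \\ \hline
6 & 3\,999\,744 & 23\,562 & 2\,442 \\ \hline
7 & 4\,063\,739\,904 & 358\,775 & 35\,433 \\ \hline
8 & 14\,737\,830\,051\,840 & 7\,449\,060 & 602\,361 \\ \hline
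\end{tabular}
\end{center}
\caption{Numbers of terms for binary codes of redundancy $t$}
\label{table_terms}
\end{table}

All our lower bounds concern the exact value of $M(C)$ for arbitrary given codes. They do not exclude a simple expression for its maximum over all $[k+t,k]_q$ codes. We have also made no attempt to optimize the
constant $c$ in Theorem~\ref{thm_time}, and we do not know whether some algorithm beats the constant $1/4$ in the running time of Corollary~\ref{cor_upper}.

\begin{thebibliography}{99}

\bibitem{Agrell} E.~Agrell, Voronoi regions for binary linear block codes, \emph{IEEE Trans. Inform. Theory} 42 (1996), 310--316.

\bibitem{Maxmin2} A.~Alahmadi, R.~E.~L.~Aldred, R.~dela Cruz, P.~Sol\'e, and C.~Thomassen, The maximum number of minimal codewords in an $[n,k]$-code, \emph{Discrete Math.} 313 (2013), 1569--1574.

\bibitem{Maxmin} A.~Alahmadi, R.~E.~L.~Aldred, R.~dela Cruz, P.~Sol\'e, and C.~Thomassen, The maximum number of minimal codewords in long codes, \emph{Discrete Appl. Math.} 161 (2013), 424--429.

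\bibitem{AB} A.~Ashikhmin and A.~Barg, Minimal vectors in linear codes, \emph{IEEE Trans. Inform. Theory} 44 (1998), 2010--2017.

\bibitem{BK} A.~Bj\"orklund and P.~Kaski, The fine-grained complexity of computing the Tutte polynomial of a linear matroid, arXiv:2003.03595.

\bibitem{BR} C.~Brand and M.~Roth, Parameterized counting of trees, forests and matroid bases, arXiv:1611.01823.

\bibitem{Cygan} M.~Cygan, F.~V.~Fomin, A.~Golovnev, A.~S.~Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a, Tight lower bounds on graph embedding problems, \emph{J. ACM} 64 (2017), no.~3.

\bibitem{CK} R.~dela Cruz and S.~Kurz, On the maximum number of minimal codewords, arXiv:2010.10762.

\bibitem{DHMTW} H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman, and M.~Wahl\'en, Exponential time complexity of the permanent and the Tutte polynomial, \emph{ACM Trans. Algorithms} 10 (2014), no.~4.

\bibitem{DW} T.~A.~Dowling and R.~M.~Wilson, Whitney number inequalities for geometric lattices, \emph{Proc. Amer. Math. Soc.} 47 (1975), 504--512.

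\bibitem{Hwang} T.-Y.~Hwang, Decoding linear block codes for minimizing word error rate, \emph{IEEE Trans. Inform. Theory} 25 (1979), 733--737.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001), 512--530.

\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{MN} T.~Maeno and Y.~Numata, Sperner property and finite-dimensional Gorenstein algebras associated to matroids, \emph{J. Commut. Algebra} 8 (2016), 549--570.

\bibitem{Massey} J.~L.~Massey, Minimal codewords and secret sharing, in \emph{Proc. 6th Joint Swedish-Russian International Workshop on Information Theory}, 1993, 276--279.

\bibitem{NW} N.~Nisan and A.~Wigderson, Lower bounds on arithmetic circuits via partial derivatives, \emph{Comput. Complexity} 6 (1996/97), 217--234.

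\bibitem{Stanley} R.~P.~Stanley, \emph{Enumerative Combinatorics, Volume 1}, second edition, Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
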